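# Few Stored Policies Suffice for Zero-Sum POSG Backups

Claude

*Autonomous unpublished manuscript*

## Abstract

Point-based solvers for zero-sum partially observable stochastic games (zs-POSGs) store a family of continuation policies and back it up with a linear program due to Escudie, Sabatelli and Dibangoye. In general, their guarantees require a family that is doubly exponential in the stage $\tau$. This paper determines how large the family has to be. The program lets a player select a stored policy according to its private history, but discloses the selection to the opponent. We show that the player can use its history as an encryption key. As a result, $O(\tau)$ policies, chosen without knowing the dynamics or the rewards, are near-optimal at every occupancy state where the players' histories have bounded mutual information beyond what is common knowledge. With enough private observation noise, a constant number suffices at all reachable occupancy states, although the Bellman backup of the same representation can still need doubly exponentially many. We also prove a dimension-free mistake bound for a planner that simply stores its past solutions, and we give matching worst-case lower bounds.

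## 1 Introduction

Since Smallwood and Sondik [1973], planners for partially observable problems have represented value functions by stored policies, evaluating each belief with the best policy in store. Wiggers et al. [2016], Delage et al. [2023] and Cunha et al. [2023] extended this idea to zs-POSGs. There, beliefs become occupancy states, and the optimal value is a maximum of concave functions, one per policy. Escudie et al. [2024] gave a linear program that backs up this representation in time polynomial in its size. Escudie et al. [2025, 2026] developed the approach further.

What remains unclear is the size of the representation. Following Pineau et al. [2003], all three papers bound the error by a multiple of the $\ell_1$ covering radius of the sampled points. The number of histories is exponential in $\tau$, so such a cover is doubly exponential in general. Yet the linear program does more than pick the best stored policy: different histories may pick different policies. The price is that the opponent is told which policy was picked, and this may betray the history. Covering arguments account for neither effect.

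This paper shows that the price can often be avoided. We first bound the error of a small random family by how well the opponent can guess the player's history. We then show that, near any fixed distribution of histories, a planner's own past solutions do the same job. Finally, we construct games showing that these bounds have the right order. The ingredients are splitting [Aumann and Maschler, 1995], hashing [Impagliazzo et al., 1989; Naor and Naor, 1993] and the pinning lemma [Montanari, 2008; Raghavendra and Tan, 2012]. To our knowledge, they have not been used to bound the size of value representations.

## 2 Background

This section recalls the model and distinguishes two backups of the same stored family.

### 2.1 Problem Formulation

A zs-POSG is a tuple $M=(X,U,Z,p,r,s_0,\gamma,\ell)$ in which player $\bullet$ maximizes and player $\circ$ minimizes. The hidden states $X$, controls $U=U^\bullet\times U^\circ$ and observations $Z=Z^\bullet\times Z^\circ$ are finite. The dynamics are $p(y,z|x,u)$, the rewards are $r(x,u)$, and the initial distribution is $s_0$. The discount factor is $\gamma\in(0,1]$ and the horizon is $\ell$. Each player sees only its own controls and observations.

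Fix a stage $\tau<\ell$. Let $i\in I$ and $j\in J$ denote the stage-$\tau$ histories of $\bullet$ and $\circ$. We write $n=|I|$, so that $\log n=O(\tau)$ in a fixed game.

A *plan* is a deterministic policy tree for the remaining $\ell-\tau$ stages. Let $A$ and $B$ be the sets of plans of $\bullet$ and $\circ$. Let $g(x,a,b)$ be the expected return of plans $a,b$ from state $x$, discounted to stage $\tau$, and let $c$ be a bound on $|g|$. By Kuhn's theorem, a *continuation policy* of $\bullet$ is a map $\pi:I\to\triangle(A)$.

### 2.2 Problem Reformulation

An *occupancy state* is a distribution $s$ on $X\times I\times J$. It is *reachable* if some joint policy induces it. We also write $s$ for its marginals and conditionals. At $s$, the policy $\pi$ guarantees
$$\omega_\pi(s)=\sum_j\min_{b\in B}\sum_{x,i,a}s(x,i,j)\,\pi(a|i)\,g(x,a,b).$$

**Theorem 2.1** (Adapted from Cunha et al. [2023]). *The optimal value at stage $\tau$ is the maximum of concave functions $\upsilon^*(s)=\max_\pi\omega_\pi(s)$.*

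The part of $\pi$ that starts at stage $\tau+1$ is stored as a *collection* $V_\pi$. For each plan of $\circ$ from that stage, $V_\pi$ contains the function $\alpha(y,iu^\bullet z^\bullet)$ giving the expected return of $\pi$ against that plan. A *family* $\mathbb V$ is a finite nonempty list of collections. We count collections, and we assume throughout that no $\alpha$ has been pruned from them.

### 2.3 Backup Operators

Let $\theta(V,u^\bullet|i)$ be a distribution on $\mathbb V\times U^\bullet$ for each $i$. Eliminating the auxiliary variables from the linear program of Escudie et al. [2024, Appendix A] gives its value as $\Lambda(s,\mathbb V)=\max_\theta F(\theta)$, where
$$F(\theta)=\sum_j\min_{u^\circ}\sum_{V,z^\circ}\min_{\alpha\in V}\sum_{x,i,u^\bullet}\theta(V,u^\bullet|i)\,s(x,i,j)\Big[\frac{r(x,u)}{|Z^\circ|}+\gamma\sum_{y,z^\bullet}p(y,z|x,u)\,\alpha(y,iu^\bullet z^\bullet)\Big].$$
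Thus $F(\theta)$ is what $\bullet$ guarantees by drawing $(V,u^\bullet)$ from $\theta(\cdot|i)$, playing $u^\bullet$ and then following $V$, *when $\circ$ is told $V$ after stage $\tau$*. In particular, the solution is an executable policy that guarantees at least $\Lambda$.

The Bellman backup is a different quantity. Let $\upsilon_{\mathbb V}$ be the maximum of the concave stage-$(\tau+1)$ functions stored in $\mathbb V$. Let $\mathsf R(s,\delta)$ and $\mathsf T(s,\delta)$ be the expected reward and the next occupancy state under decision rules $\delta=(\delta^\bullet,\delta^\circ)$. Define
$$\Gamma(s,\mathbb V)=\max_{\delta^\bullet}\min_{\delta^\circ}\big[\mathsf R(s,\delta)+\gamma\,\upsilon_{\mathbb V}(\mathsf T(s,\delta))\big].$$
For each single $V$, the bracket is linear in $\delta^\circ$. By the minimax theorem, $\Gamma$ is therefore the maximum of $F$ over *products* $\theta(V,u^\bullet|i)=\xi(V)\delta^\bullet(u^\bullet|i)$. Hence
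$$\Gamma\le\Lambda\le\upsilon^*.$$
Escudie et al. [2024] derive their program from this product form and identify the two operators. The program does not enforce the product constraint, however, and we will see that it is much stronger as a result.

Small sets of continuation strategies also appear as portfolios in depth-limited search [Brown et al., 2018]. Drabent et al. [2025] study their size for a single normal-form game. Here one family must serve many occupancy states, and the selection is disclosed. This leads to our question.

> *How many stored policies make $\Lambda(\cdot,\mathbb V)$ uniformly close to $\upsilon^*$, and how does this number grow with the length of the histories?*

## 3 Exploiting Private Histories

This section shows how player $\bullet$ can disclose a policy while hiding its plan.

Suppose first that the history contains a key that is uniform on $A\cong\mathbb Z/|A|\mathbb Z$ and independent of everything else. Store the $|A|$ policies $\pi_t(i)=\mathrm{key}(i)+t$. The player draws a plan $a$ from an optimal policy that ignores the key, and selects $t=a-\mathrm{key}(i)$. This is a one-time pad, so $\Lambda=\upsilon^*$. In general there is no such key, and the next lemma measures the loss.

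**Lemma 3.1** (Proof in Appendix A). *Let $\mathbb V$ contain $V_{\pi_1},\dots,V_{\pi_N}$. For any policy $\pi$ and any distributions $\theta(\cdot|i)$ and $\xi_j$ on $\{1,\dots,N\}$,*
$$\omega_\pi(s)-\Lambda(s,\mathbb V)\le c\sum_{t,j,x,a}\Big|\sum_i s(x,i,j)\big[\theta(t|i)\pi_t(a|i)-\xi_j(t)\pi(a|i)\big]\Big|.\tag{1}$$

Join $i$ to $j$ whenever $s(i,j)>0$, and call the connected components *cells*. The realized cell $\kappa$ is common knowledge. For an integer $k\ge0$, define the *exposure*
$$\mathrm{ex}_k(s)=\min_H\sum_j\Big(\sum_{i\notin H}s(i,j)^2\Big)^{1/2},$$
where $H\subseteq I$ contains at most $k$ histories from each cell. By Cauchy–Schwarz,
$$\mathrm{ex}_0(s)^2\le\sum_j\max_i s(i,j),\tag{2}$$
and the right-hand side is the best probability with which $\circ$ can guess $i$.

For $\epsilon\in(0,1]$, let $\mathcal N\supseteq A$ be an $\epsilon$-net of $\triangle(A)$ in $\ell_1$, of size $Q\le|A|+(3/\epsilon)^{|A|}$.

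**Theorem 3.2** (Proof in Appendix B). *For every $k\ge0$ there is a family of*
$$N=\big\lceil300\,\epsilon^{-4}(2Q)^{k+2}\big(1+(k+2)\ln(1+nQ)\big)\big\rceil$$
*policies, chosen independently of $p$ and $r$, such that every occupancy state satisfies*
$$\upsilon^*(s)-\Lambda(s,\mathbb V)\le c\Big(\epsilon+|A|\sqrt{3|X|}\;\mathrm{ex}_k(s)\Big).$$
*Only hidden states in the support of $s$ need be counted in $|X|$.*

*When $k=0$, one may take $Q=|A|$. One may then also fix any map $\varphi:I\to\Phi$, replace $n$ by $|\Phi|$, and compute the exposure from the law of $(\varphi(i),j)$.*

The family consists of random tables. The player selects a table that is nearly correct on the $k$ protected histories of its cell and that prescribes the desired plan at its actual history. The analysis is a second-moment argument in the style of the leftover hash lemma and of entropic security [Dodis and Smith, 2005].

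To apply the theorem, define the *residual information* $K(s)=\mathrm{MI}_s(i;j\mid\kappa)$, the conditional mutual information in nats. Define also
$$\beta=\max_{u^\circ}\sum_{z^\circ}\;\max_{x,u^\bullet,z^\bullet}\sum_y p(y,z|x,u).$$
The condition $\beta<1$ says that the noise in the observations of $\bullet$ outweighs what $\circ$ can learn in one stage.

**Corollary 3.3** (Proof in Appendix C). *Fix $|X|$ and $|A|$. To ensure $\upsilon^*-\Lambda\le c\epsilon$, the following numbers of policies suffice.*

*(a) $2^{O_\epsilon(m)}\log(2n)$, for all occupancy states in which, in each cell, at least one player has at most $m$ histories.*

*(b) $\exp\exp\big(O((K+1)/\epsilon)\big)\log(2n)$, for all occupancy states with $K(s)\le K$.*

*(c) A number independent of $\tau$, for all reachable occupancy states of a game with $\beta<1$.*

Part (a) gives $O(\tau)$ policies for the reachable states of games in which $\bullet$ knows the history of $\circ$, and of games in which histories are shared after a bounded delay. Part (b) does the same for games without observations, where $K=0$. Any game satisfies (c) once $\bullet$ privately observes, at each stage, a payoff-irrelevant die with more than $|Z^\circ|$ faces.

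The constants depend on the remaining horizon through $|A|$. When $\gamma<1$, plans can be truncated at depth $h$ at an additional error of $2\gamma^h\|r\|_\infty/(1-\gamma)$. The bounds are then independent of $\ell$.

## 4 Point-Based Generalization

This section replaces the random family by the policies that a planner finds on its own. Consider a planner that receives occupancy states one at a time. Whenever the linear program is inaccurate, it computes a good policy for that state and stores it. We bound how often this happens.

In this section, $\kappa$ is a fixed public label: a function on $I$ and on $J$ such that $\kappa(i)=\kappa(j)$ on the support of every state considered. It may be the public history, or it may be constant. For a reference distribution $\mu\in\triangle(I)$, put
$$K_\mu(s)=\mathrm{KL}(s^\bullet\,\|\,\mu)+\mathrm{MI}_s(i;j\mid\kappa),$$
where $s^\bullet$ is the marginal of $s$ on $I$. This quantity places no restriction on how the hidden state depends on the histories.

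**Theorem 4.1** (Proof in Appendix D). *Fix $|X|$ and $|A|$. There is a number $T_0=\exp\exp\big(O((K+1)/\epsilon)\big)$, independent of $I$, $J$ and $\mu$, with the following property.*

*Let $s_1,s_2,\dots$ satisfy $K_\mu(s_t)\le K$, and let $\pi_1,\pi_2,\dots$ be arbitrary policies. Starting from any family $\mathbb V_0$, put $\mathbb V_t=\mathbb V_{t-1}\cup\{V_{\pi_t}\}$. Then fewer than $T_0$ indices $t$ satisfy*
$$\Lambda(s_t,\mathbb V_{t-1})<\omega_{\pi_t}(s_t)-c\epsilon.$$

The states and policies may be adversarial, and the planner need not know $\mu$. The proof divides any long list of policies into a bounded number of classes, within which the plans at two typical histories are nearly independent. A typical class then acts as a hash family.

Taking $\pi_t$ optimal at $s_t$ has two consequences. First, adding a policy whenever some state fails terminates after fewer than $T_0$ additions, with a family that is accurate on the whole set $\{K_\mu\le K\}$. Second, suppose the planner solves $T$ independent samples from any distribution on this set. Since $\Lambda$ increases with the family and errors are at most $2c$, the expected error at a fresh sample is at most $c\epsilon+2cT_0/T$. Neither statement involves the dimension of the occupancy space.

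## 5 Worst-Case Benchmarks

We test the bounds against explicit games whose descriptions do not depend on $\tau$.

For even $d$, the *quiz game* $M_d$ has $U^\bullet=\{0,1\}$, and player $\circ$ observes nothing. Nature secretly draws a uniform slot $h\in\{1,\dots,d\}$. Play then has four phases.

1. *Writing.* At each stage, $\circ$ chooses one bit per slot, and $\bullet$ observes the bit in slot $h$.
2. *Labeling.* Player $\circ$ ends the writing with a control that assigns a two-bit label to each slot. The state retains only the label $y$ of slot $h$ and the parity of $h$. Player $\bullet$ observes a blank.
3. *Query.* Controls have no effect. Player $\bullet$ observes a uniform $q\in\{1,2\}$, which the state records.
4. *Answer.* Player $\bullet$ earns $1$ if its control equals $y_q$. It earns a further $1$ if the first bit of the control of $\circ$ differs from the parity of $h$. The game is then absorbed.

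All other rewards are zero, so we may take $c=2$. The game $M_2^+$ is $M_2$ with one change: $\bullet$ also observes an independent fair coin at each stage. It has $\beta\le1/2$.

**Theorem 5.1** (Proof in Appendix E). *Let $\tau\ge5$, $\ell=\tau+2$, $1\le k\le2^{\tau-2}$ and $\lambda\in(0,1]$.*

*(a) In $M_2^+$, if $|\mathbb V|<\exp(2^{\tau-6})$, some reachable $s$ has $\upsilon^*-\Gamma\ge\gamma/8$.*

*(b) In $M_d$ with $d\le2^{\tau-1}$, if $|\mathbb V|<\exp(2^{\tau-6})$, some reachable $s$ supported on at most eight hidden states has $\mathrm{ex}_0(s)\le\sqrt{2/d}$ and $\upsilon^*-\Lambda\ge\gamma/(16\sqrt d)$.*

*(c) In $M_2$, if $|\mathbb V|\le e^{k/32}(\tau-4)/12$, some reachable $s$ with at most $2k+9$ histories per player has $K(s)\le\lambda\ln(k+4)$ and $\upsilon^*-\Lambda\ge\lambda\gamma/46$.*

*(d) In $M_2$, there are a public label and a distribution $\mu$ such that, whenever $|\mathbb V|<e^{k/32}$, some reachable $s$ has $K_\mu(s)\le\lambda\ln k$ and $\upsilon^*-\Lambda\ge\lambda\gamma/23$.*

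Part (a) and Corollary 3.3(c) separate the two operators. In one fixed game, the linear program needs a constant number of policies, while the Bellman backup needs doubly exponentially many. By (b), removing the irrelevant coin makes the linear program need doubly exponentially many as well.

Part (b) also shows that exposure gives the right threshold on these states. A family of size $O_d(\tau)$ achieves error $O(d^{-1/2})$. Improving this by a sufficiently large constant factor requires a doubly exponential family.

Parts (c) and (d) give the lower bounds in Table 1. Take $\lambda=1$ for the second row. Take $\lambda=100\epsilon/\gamma$ and $k=\lfloor e^{K/\lambda}\rfloor-4$ for the last two rows.

| Occupancy states | Policies needed by $\Lambda$ |
|---|---|
| Reachable, in a game with $\beta<1$ | $O(1)$ |
| At most $m$ histories of one player per cell | $2^{\Theta_\epsilon(m)}\,\tau$ |
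| $K(s)\le K$ | $\exp\exp(\Theta(K/\epsilon))\,\tau$ |
| $K_\mu(s)\le K$ | $\exp\exp(\Theta(K/\epsilon))$ |

*Table 1: Worst-case family sizes for error $c\epsilon$. The game size, discount factor and remaining horizon are fixed, $\epsilon$ is small, $K\ge1$, $m$ is large, and $\tau$ is large in terms of these parameters.*

## 6 Conclusion

The linear program of Escudie et al. [2024] can use a stored family far more efficiently than the Bellman backup it was meant to compute. Its worst-case needs are governed by the correlation between the players' histories beyond common knowledge. The number of histories enters only through its logarithm, and it disappears with enough private noise or near a fixed distribution of histories.

These results concern representation and do not by themselves give a faster solver. The constants grow quickly with the remaining horizon, and the program still has variables for every history. Theorem 4.1 concerns a planner that stores solutions of stage-$\tau$ subgames. We do not know whether the backward sweeps of point-based value iteration satisfy a similar bound.

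## A Proof of Lemma 3.1

Let $\theta(V_{\pi_t},u^\bullet|i)$ be $\theta(t|i)$ times the probability that $\pi_t$ begins with $u^\bullet$ at $i$. This feasible solution draws $t$ and then follows $\pi_t$. Telling the opponent $t$ before stage $\tau$ instead of after it can only lower the guarantee. Hence
$$\Lambda\ge\sum_{t,j}\Psi\Big(\sum_i s(\cdot,i,j)\,\theta(t|i)\,\pi_t(\cdot|i)\Big),\qquad\text{where }\Psi(v)=\min_b\sum_{x,a}v(x,a)\,g(x,a,b).$$
Since $\Psi$ is positively homogeneous,
$$\omega_\pi(s)=\sum_{t,j}\Psi\Big(\sum_i s(\cdot,i,j)\,\xi_j(t)\,\pi(\cdot|i)\Big).$$
Subtracting and using that $\Psi$ is $c$-Lipschitz in $\ell_1$ gives (1). ∎

## B Proof of Theorem 3.2

**The family.** If $k=0$, replace $\mathcal N$ by $A$; the net property will not be used in that case. Let $\nu$ be the average of the uniform distributions on $A$ and on $\mathcal N$. Then $\nu\ge1/(2Q)$ on $\mathcal N$ and $\nu\ge1/(2|A|)$ on $A$. Draw all entries $\pi_t(i)$, for $t\le N$ and $i\in I$, independently from $\nu$.

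A *pattern* prescribes values in $\mathcal N$ at no more than $k+2$ histories. There are at most $(1+nQ)^{k+2}$ patterns, and a table matches each with probability at least $(2Q)^{-k-2}$. Put $\lambda=\epsilon^2/10$. By Chernoff's bound, the frequency of a pattern falls outside $1\pm\lambda$ times its probability with probability at most
$$2\exp\big(-\lambda^2N(2Q)^{-k-2}/3\big).$$
The union bound over patterns is at most $2/e<1$. Fix a family for which no pattern fails.

**The selection.** Given $s$, let $\pi$ be optimal at $s$ and let $H$ attain $\mathrm{ex}_k(s)$. We work in one cell. Round $\pi(i)$ to $\mathcal N$ for each $i\in H$ in the cell. Let $\xi$ be uniform on the indices $t$ whose tables match all these rounded values. This set is nonempty. Use $\xi_j=\xi$ for every $j$ in the cell.

For $i\notin H$ in the cell and $a\in A$, define
$$\rho_{i,a}(t)=\frac{\mathbf 1[\pi_t(i)=a]}{\xi\{t':\pi_{t'}(i)=a\}}.$$
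Put $\chi=(1+\lambda)/(1-\lambda)$. By the pattern property, the denominator is at least $\nu(a)/\chi$. For distinct $i,i'\notin H$, the same property gives $\xi\{t:\pi_t(i)=\pi_t(i')=a\}\le\chi\,\nu(a)^2$. Convexity gives $\chi^3\le1+10\lambda$ for $\lambda\le1/10$. Therefore
$$\mathbb E_\xi\,\rho_{i,a}=1,\qquad\mathbb E_\xi\,\rho_{i,a}^2\le2\chi|A|\le3|A|,\qquad\mathrm{Cov}_\xi(\rho_{i,a},\rho_{i',a})\le\chi^3-1\le\epsilon^2.\tag{3}$$

For $i\in H$, set $\theta(t|i)=\xi(t)$. For $i\notin H$, set $\theta(t|i)=\xi(t)\sum_a\pi(a|i)\rho_{i,a}(t)$. Both are probability distributions. In the second case,
$$\theta(t|i)\,\pi_t(a|i)=\xi(t)\,\pi(a|i)\,\rho_{i,a}(t).$$

**The error.** Histories in $H$ contribute at most $\epsilon\,s(H)$ to the sum in (1). For the other histories, fix $(j,x,a)$ and put $v_i=s(x,i,j)\pi(a|i)\mathbf 1[i\notin H]$. These weights are nonnegative, so (3) gives
$$\mathbb E_\xi\Big|\sum_i v_i(\rho_{i,a}-1)\Big|\le\big(3|A|\,\|v\|_2^2+\epsilon^2\|v\|_1^2\big)^{1/2}\le\sqrt{3|A|}\,\|v\|_2+\epsilon\|v\|_1.$$
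Over all $(j,x,a)$, the terms $\epsilon\|v\|_1$ sum to $\epsilon(1-s(H))$. For fixed $j$, Cauchy–Schwarz gives
$$\sum_{x,a}\|v\|_2\le\sqrt{|X||A|}\,\Big(\sum_{i\notin H}s(i,j)^2\Big)^{1/2},$$
where only states $x$ in the support contribute. Summing over $j$ and applying Lemma 3.1 proves the bound.

For the last assertion, $H$ is empty. Index the tables by $\Phi$, and let $\pi_t(i)$ be the entry at $\varphi(i)$. Then $\rho_{i,a}$ depends on $i$ only through $\varphi(i)$. The same calculation applies after adding together the weights $v_i$ in each fiber of $\varphi$. ∎

## C Proof of Corollary 3.3

Apply Theorem 3.2 with $\epsilon/2$. It then suffices to make the exposure at most $\eta=\epsilon/(2|A|\sqrt{3|X|})$.

**(a)** If a cell has at most $m$ histories of $\bullet$, put them all in $H$. Otherwise it has at most $m$ histories of $\circ$. In that case, put in $H$ every $i$ such that $s(i|j)\ge\eta^2$ for some $j$. There are at most $m/\eta^2$ of these. In both cases $\sum_{i\notin H}s(i|j)^2\le\eta^2$, so $k=\lceil m/\eta^2\rceil$ suffices.

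**(b)** For distributions $P$ and $P'$, the negative part of $\ln(P/P')$ has $P$-expectation at most $1/e$. Hence
$$\mathbb E_P\big[\ln(P/P')\big]^+\le\mathrm{KL}(P\|P')+1/e.\tag{4}$$
Let $D=\exp(2(K+1)/\eta)$. By (4) and Markov's inequality, the pairs with $s(i|j)>D\,s(i|\kappa)$ have mass at most $\eta/2$. By the triangle inequality, they add at most $\eta/2$ to the exposure.

Take $k=\lceil4D/\eta^2\rceil$ and $H=\{i:s(i|\kappa)\ge1/k\}$. Every remaining pair with $i\notin H$ has $s(i|j)\le\eta^2/4$, so these pairs also contribute at most $\eta/2$. Substituting $k$ into $N$ gives the claim.

**(c)** Choose $L$ with $\beta^{L/2}\le\eta$. For $\tau<L$, take $k=n$, which is bounded in terms of $L$.

For $\tau\ge L$, let $\varphi(i)$ be the last $L$ observations of $\bullet$. Write
$$\bar p(u^\circ,z^\circ)=\max_{x,u^\bullet,z^\bullet}\sum_y p(y,z|x,u).$$
Let $j_t$ be the stage-$t$ prefix of $j$, and let $\delta_t^\circ$ be the decision rules of $\circ$ that generate $s$. Conditioning on the entire past at each stage gives
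$$\Pr(\varphi(i)=w,\,j)\le\Pr(j_{\tau-L})\prod_{t=\tau-L}^{\tau-1}\delta_t^\circ(u_t^\circ|j_t)\,\bar p(u_t^\circ,z_{t+1}^\circ).$$
The right-hand side does not depend on $w$, and its sum over $j$ is at most $\beta^L$. By (2), the exposure of $\varphi(i)$ is at most $\eta$. Finally, $|\Phi|=|Z^\bullet|^L$ does not depend on $\tau$. ∎

## D Proof of Theorem 4.1

Removing stored policies can only lower $\Lambda$, so the failing indices still fail when all other indices are discarded. After rescaling $\epsilon$, it is therefore enough to show that every sequence of length $T\ge T_0$ satisfies
$$\frac1T\sum_{t\le T}\big[\omega_{\pi_t}(s_t)-\Lambda(s_t,\mathbb V_{t-1})\big]\le7c\epsilon.\tag{5}$$

Put $D=\exp((K+1)/\epsilon)$ and $\eta=\epsilon/(2D^2Q)$. Let $R$ be the least positive integer for which $\zeta=\sqrt{2\ln Q/R}$ satisfies
$$D^4|X|Q\,\zeta\le\epsilon^2\eta^3.$$
Set $T_0=\lceil2D^2Q^{R+1}/\epsilon\rceil$. Since $R$ is polynomial in $D$, $|X|$, $Q$ and $1/\epsilon$, this has the stated order.

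Let $f_t(i)\in\mathcal N$ be a rounding of $\pi_t(i)$, and write $\mu_\kappa=\mu(\cdot|\kappa)$. Labels with $\mu(\kappa)=0$ have no mass under any $s_t$ and are ignored.

**Step 1: truncation.** The chain rule gives
$$K_\mu(s)=\mathbb E_s\ln\frac{s(\kappa)}{\mu(\kappa)}+\mathbb E_s\ln\frac{s(i|j)}{\mu_\kappa(i)}.$$
Delete from $s_t$ all triples at which either ratio exceeds $D$. By (4) and Markov's inequality, the deleted mass is at most $(K+2/e)/\ln D\le\epsilon$. The remaining measure $s'_t$, and every label in its support, satisfy
$$s'_t(i,j)\le D\,s_t(j)\,\mu_\kappa(i),\qquad s_t(\kappa)\le D\mu(\kappa),\qquad s'_t(i)\le D^2\mu(i).\tag{6}$$

**Step 2: pinning.** Fix $\kappa$. Let $G=f_t$ for a uniform $t\le T$, and draw $i,i',i_1,i_2,\dots$ independently from $\mu_\kappa$. Let $h_l$ be the conditional entropy of $G(i)$ given $G(i_1),\dots,G(i_l)$, averaged over the drawn histories. Then $0\le h_l\le\ln Q$, and
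$$h_l-h_{l+1}=\mathbb E\;\mathrm{MI}\big(G(i);G(i')\mid G(i_1),\dots,G(i_l)\big).$$
For some $l<R$, this difference is at most $\ln Q/R$. Fix $i_1,\dots,i_l$ for which the average over $i,i'$ obeys the same bound.

Partition $\{1,\dots,T\}$ by the values of $f_t$ at these $l$ histories. This gives at most $Q^R$ *classes*. If $C$ is the class of $t$, define
$$\zeta_{\kappa,t}=\mathbb E_{i,i'\sim\mu_\kappa}\sum_{\sigma\in\mathcal N}\Big|\mathrm{Cov}_{t'\in C}\big(\mathbf 1[f_{t'}(i)=\sigma],\,\mathbf 1[f_{t'}(i')=\sigma]\big)\Big|,$$
with $t'$ uniform on $C$. Pinsker's and Jensen's inequalities give
$$\frac1T\sum_t\zeta_{\kappa,t}\le\zeta.\tag{7}$$

**Step 3: rare histories.** Given $t$ and $i$, let $C$ be the class of $t$ for the label $\kappa(i)$. Call $i$ *rare at $t$* if fewer than $\eta|C|$ earlier members $t'$ of $C$ have $f_{t'}(i)=f_t(i)$.

For fixed $i$, $C$ and $\sigma$, the history $i$ is rare at no more than $\eta|C|+1$ of the indices $t\in C$ with $f_t(i)=\sigma$. Hence each $i$ is rare at a fraction at most $Q\eta+Q^{R+1}/T\le\epsilon/D^2$ of all indices.

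Delete the rare histories from $s'_t$, and call the result $s''_t$. By (6), the total mass deleted from $s_t$ in Steps 1 and 3 is at most $2\epsilon$ on average over $t$.

**Step 4: selection.** Fix $t$ and $\kappa$, and let $\xi$ be uniform on the earlier members of the class $C$ of $t$. If there are none, all histories with this label are rare, and we let $\xi$ select any member of $\mathbb V_0$. Use $\xi_j=\xi$ for every $j$ with label $\kappa$.

For rare $i$, set $\theta(\cdot|i)=\xi$. For the other histories, set $\theta(t'|i)=\xi(t')\rho_i(t')$, where
$$\rho_i(t')=\frac{\mathbf 1[f_{t'}(i)=f_t(i)]}{\xi\{t'':f_{t''}(i)=f_t(i)\}}\qquad(t'\in C).$$
The denominator is at least $\eta$.

Apply Lemma 3.1 with $\pi=\pi_t$. The deleted mass contributes at most twice its size to the sum in (1). Replacing $\pi_t$ and $\pi_{t'}$ by their roundings costs at most $2\epsilon$. What remains is at most
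$$\sum_{j,x,\sigma}\mathbb E_\xi\big|W_{j,x,\sigma}-\mathbb E_\xi W_{j,x,\sigma}\big|,\qquad W_{j,x,\sigma}=\sum_{i:f_t(i)=\sigma}s''_t(x,i,j)\,\rho_i.\tag{8}$$

If $W_{j,x,\sigma}\ne0$, then $\xi$ is uniform on at least $\eta|C|$ members of $C$. Its variance under $\xi$ is therefore at most $1/\eta$ times its variance under the uniform law on $C$. Expanding the latter variance and using (6) gives
$$\sum_{x,\sigma}\mathrm{Var}_\xi\,W_{j,x,\sigma}\le\eta^{-3}D^2\,s_t(j)^2\,\zeta_{\kappa,t}.$$
By Cauchy–Schwarz and (6), the sum (8) is at most
$$D^2\sqrt{|X|Q/\eta^3}\;\sum_\kappa\mu(\kappa)\sqrt{\zeta_{\kappa,t}}.$$
By (7), Jensen's inequality and the choice of $R$, its average over $t$ is at most $\epsilon$. The three contributions add up to $4\epsilon+2\epsilon+\epsilon$, which proves (5). ∎

## E Proof of Theorem 5.1

Let $\mathcal W=\{0,1\}^{\tau-1}$, and let $f:\mathcal W\to\{0,1\}^2$ be a labeling. Player $\circ$ draws words $w_1,\dots,w_d$, writes them during stages $0,\dots,\tau-2$, and labels them by $f$ at stage $\tau-1$. Player $\bullet$ plays $0$ throughout these stages.

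In the resulting reachable state, $i$ is identified with $w_h$, together with the coins in $M_2^+$, and $j$ with $(w_1,\dots,w_d)$. Player $\bullet$ can always answer correctly, and $j$ is independent of $h$. Hence $\upsilon^*=3\gamma/2$.

**The error of a stored policy.** Let $\psi_V(w,u,q)$ be the probability that the policy stored in $V$ answers $1$ after word $w$, stage-$\tau$ control $u$ and query $q$. Define
$$\mathrm{err}_V(w,y)=\min_{u\in\{0,1\}}\tfrac12\sum_q\big|\psi_V(w,u,q)-y_q\big|.$$
The minimum allows the backup to choose $u$ freely. We claim that
$$\tfrac14\sum_{y\in\{0,1\}^2}\mathrm{err}_V(w,y)\ge\tfrac14.\tag{9}$$
Assign each label to a minimizing $u$. If three labels share one $u$, two of them are complementary, and their errors sum to $1$. Otherwise the labels form two pairs, and the errors of each pair sum to at least $1/2$ by the triangle inequality. This proves (9). In $M_2^+$, we define the error for each coin sequence and then average over the coins, so (9) still holds.

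For a uniformly random $f$ and any nonempty $S\subseteq\mathcal W$, Hoeffding's inequality now gives
$$\Pr_f\Big[\frac1{|S|}\sum_{w\in S}\mathrm{err}_V(w,f(w))<\frac18\Big]\le e^{-|S|/32}.\tag{10}$$

**Lemma E.1.** *In $M_d$, let $P$ and $P'$ be laws on $\mathcal W$. Suppose that $\mathbb E_{w\sim P}\,\mathrm{err}_V(w,f(w))\ge\eta$ for all $V\in\mathbb V$. Independently for each pair of slots $(2l-1,2l)$, draw $(w,w')\sim P\otimes P'$ and place the two words in uniformly random order. The resulting state has $\upsilon^*-\Lambda\ge\gamma\eta/(2\sqrt d)$.*

*Proof.* Fix a feasible $\theta$, and write $\theta(V|w)=\sum_u\theta(V,u|w)$. Given $j$ and $V$, the opponent guesses the more likely parity. Therefore
$$\frac{\upsilon^*-F(\theta)}\gamma=\Pr(\text{wrong answer})+\frac1{2d}\sum_V\mathbb E\Big|\sum_{h=1}^d(-1)^h\theta(V|w_h)\Big|.\tag{11}$$
Let $\Delta=\sum_V\mathbb E\,|\theta(V|w)-\theta(V|w')|$, where $(w,w')\sim P\otimes P'$.

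The word seen by $\bullet$ has law $(P+P')/2$. Moreover $\sum_V\mathbb E[\theta(V|w')-\theta(V|w)]^+=\Delta/2$, and $w'$ is independent of $w$. So the first term of (11) is at least
$$\tfrac12\sum_V\mathbb E\big[\theta(V|w)\,\mathrm{err}_V(w,f(w))\big]\ge\tfrac12\Big(\eta-\frac\Delta2\Big).$$

For the second term, we use Khintchine's inequality: $\mathbb E|\sum_l\pm v_l|\ge\|v\|_2/\sqrt2$ for independent uniform signs [Szarek, 1976]. With $d/2$ terms, this is at least $\|v\|_1/\sqrt d$. The random orders supply the signs, so the second term of (11) is at least $\Delta/(4\sqrt d)$.

Altogether, (11) is at least
$$\Big(\frac\eta2-\frac\Delta4\Big)^++\frac\Delta{4\sqrt d}\ge\frac\eta{2\sqrt d}.\qquad∎$$

**(a)** By (10) with $S=\mathcal W$ and a union bound, some $f$ gives every $V$ average error at least $1/8$. Let the words be independent and uniform. Under a product $\theta$, the choice of $V$ is independent of the history of $\bullet$. The answer is then wrong with probability at least $1/8$, while the opponent still guesses correctly with probability $1/2$. Hence $\upsilon^*-\Gamma\ge\gamma/8$.

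**(b)** Choose $f$ in the same way. Apply Lemma E.1 with $P=P'$ uniform and $\eta=1/8$. The hidden state consists of a label and a parity, so it takes at most eight values. By Jensen's inequality,
$$\mathrm{ex}_0(s)^2\le\sum_j s(j)\sum_i s(i|j)^2\le\frac1d+\frac1{|\mathcal W|}\le\frac2d.$$
This square-root loss parallels the entropy loss of extractors [Radhakrishnan and Ta-Shma, 2000].

**(c)** We adapt the counting argument for $k$-independent families [Kleitman and Spencer, 1973]. Fix a set $S$ of $k$ words, and call $V$ *good* if its average error on $S$ is below $1/8$. By (10), some labeling of $S$ leaves at most $(\tau-4)/12$ good collections.

Divide $[0,1]^4$ into $2^{12}$ boxes of side $1/8$. Classify each word outside $S$ by the boxes that contain $\psi_V(w,\cdot,\cdot)$ as $V$ ranges over the good collections. There are at most $2^{\tau-4}$ classes and at least $2^{\tau-2}$ such words, so four words share a class. Give them the four different labels.

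The error is $1$-Lipschitz in $\psi_V$ for the supremum norm. By (9), every good $V$ therefore has average error at least $1/4-1/8$ on these four words.

Let $P$ be the average of the uniform law on $S$ and the uniform law on the four words. Then every $V$ has $P$-average error at least $1/16$. Let $P'$ be a point mass in $S$. Lemma E.1 gives a gap of at least $\gamma/(32\sqrt2)\ge\gamma/46$. The state has $k+4$ histories of $\bullet$ and at most $2k+8$ histories of $\circ$.

Finally, let $\circ$ follow this construction with probability $\lambda$, and otherwise write one fixed unused word in both slots. The two cases involve disjoint histories, so $F$ is the corresponding weighted sum and the gap is at least $\lambda\gamma/46$. The new cell has one history per player, so $K(s)\le\lambda\ln(k+4)$.

**(d)** Fix a set $S$ of $k$ words. Let $P$ be uniform on $S$, and let $P'$ be a fixed point mass in $S$. By (10), some $f$ gives every $V$ a $P$-average error of at least $1/8$. Lemma E.1 gives a gap of at least $\gamma/(16\sqrt2)\ge\gamma/23$.

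Mix with a fixed unused word as in (c), and let the public label record which case occurred. The law of the histories depends on neither $f$ nor $\mathbb V$. Taking $\mu$ to be its marginal on $I$ gives $K_\mu(s)\le\lambda\ln k$, with a gap of at least $\lambda\gamma/23$. ∎
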